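# A Projection and Contraction Method That Converges to the Relative Interior of the Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun proved that projection and contraction steps converge to some solution of a nonlinear projection equation in $R^n$ when the mapping is continuous and pseudomonotone relative to the nonempty solution set $X^*$. Under the same assumptions, we arrange these steps into a deterministic method with $O(n)$ storage whose outer iterates converge to a relative interior point of $X^*$. If $X^*$ is bounded and has dimension $m$, every nonnegative concave function on $X^*$ attains at the limit at least $2^{-m}$ times its supremum. For $m<n$, no convergent method based on pointwise evaluations can guarantee a larger constant, even with randomization and even for gradients of smooth convex functions. For solvable continuous monotone complementarity problems, the limit is maximally complementary.

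**Key Words.** Projection equations, variational inequalities, pseudomonotonicity, relative interior, maximal complementarity, lower bounds.

## 1. Introduction

Let $X\subset R^n$ be nonempty, closed, and convex, let $F:X\to R^n$ be continuous, and let $\Pi_X$ denote the Euclidean projection onto $X$. We study the equation

$$x=\Pi_X[x-F(x)],\tag{1}$$

or equivalently the variational inequality

$$x\in X,\qquad F(x)^T(y-x)\ge0\quad\text{for all }y\in X.\tag{2}$$

Its solution set is denoted by $X^*$. Following Sun (Ref. 1), we call $F$ pseudomonotone relative to $X^*$ if

$$F(y)^T(y-p)\ge0\qquad\text{for all }y\in X,\ p\in X^*.\tag{3}$$

Every monotone or pseudomonotone mapping satisfies (3), and (3) makes $X^*$ convex. We are concerned with where in $X^*$ the limit of an iterative method lies.

**Definition 1.1.** The depth of a point $x$ of a compact convex set $K$ is

$$\operatorname{dep}(x,K)=\inf\{\ell(x)\mid \ell\text{ affine},\ \ell\ge0\text{ on }K,\ \max\nolimits_K\ell=1\}.\tag{4}$$

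**Remark 1.1.** Depth is a rescaling of Minkowski's measure of symmetry; see Ref. 2. It is positive exactly on the relative interior $\operatorname{ri}K$, and in a simplex it is the least barycentric coordinate. A solution of depth $\lambda$ retains, in every linear inequality valid on $X^*$, at least the fraction $\lambda$ of the largest slack that any solution has.

Projection and contraction (PC) methods are descendants of the extragradient method (Ref. 3); see He (Ref. 4) and Solodov and Tseng (Ref. 5). Sun (Ref. 1, Theorems 3.2 and 4.1) proved that his PC methods converge to a solution if $F$ is continuous, $X^*\ne\emptyset$, and (3) holds. For pseudomonotone $F$, he also showed that the iterates are bounded exactly when $X^*\ne\emptyset$. Solodov and Svaiter (Ref. 6) gave another projection method under (3), and Wang, Xiu, and Zhang (Ref. 7) gave another test for solvability. Ye and He (Ref. 8) and Burachik and Díaz Millán (Ref. 9) obtained convergence when the inequality in (3) holds for only one $p$. Hybrid steepest descent (Ref. 10) can select a particular solution, such as the one nearest to a given point. None of these results places the limit in $\operatorname{ri}X^*$, and the limit can have depth zero in very simple cases (Example 6.1).

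The closest results on central limits concern interior-point methods. For monotone complementarity problems, their cluster points are maximally complementary; see Güler and Ye (Ref. 11) and Andersen and Ye (Ref. 12). Under further assumptions, central paths of monotone problems converge to an analytic center (Ref. 13). These notions of centrality refer to the constraints defining $X$, whereas $X^*$ may also have a relative boundary created by $F$. Moreover, central paths need not converge even for smooth convex minimization (Refs. 14 and 15).

In this paper, we keep the assumptions of Sun's convergence theorem and strengthen its conclusion. We construct a method from his PC steps and prove the following.

(a) If (3) holds and $X^*\neq\emptyset$, the whole sequence of outer iterates converges to a point $\bar x\in\operatorname{ri}X^*$. If $X^*$ is also bounded and has dimension $m$, then $\operatorname{dep}(\bar x,X^*)\ge2^{-m}$. The method needs no prior information about $X^*$ or about a modulus of continuity of $F$ (Theorem 4.1).

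(b) For $1\le m<n$, the constant $2^{-m}$ is the best that a convergent method using pointwise evaluations can guarantee. This remains true for randomized methods that use derivatives of all orders and are applied only to smooth convex minimization over a cube (Theorem 5.1).

To our knowledge, both statements are new, also for monotone $F$. The exponential constant is caused by the requirement of convergence: for bounded $X$, depth $1/(n+1)$ is attainable if only cluster points are considered (Example 6.2).

Several ingredients are borrowed. The PC step and Lemma 2.1 are Sun's. Our inner iteration is an averaged, constant-step form of hybrid steepest descent (Ref. 10). Slicing a convex set at successive coordinate midpoints is an elementary device for which we claim no priority. The lower bound uses a resisting oracle in the sense of Ref. 16.

Section 2 collects the preliminary lemmas. Section 3 describes the method and proves convergence relative to a given cube. Section 4 chooses the cube, tests solvability, and proves the main theorem. Section 5 proves that the constant is optimal. Examples and a discussion follow in Sections 6 and 7.

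## 2. Basic Preliminaries

Continuity of $F$ is assumed throughout, so $X^*$ is closed. If $p\in X$ satisfies the inequality in (3) for all $y\in X$, then taking $y=p+t(z-p)$ and letting $t\downarrow0$ shows that $p\in X^*$. Under (3), $X^*$ is therefore the intersection of $X$ with a family of halfspaces, and hence is convex.

The projection onto a nonempty closed convex set $Y$ is nonexpansive and satisfies

$$[z-\Pi_Y(z)]^T[p-\Pi_Y(z)]\le0,\qquad p\in Y.\tag{5}$$

Put $E(x,\beta)=x-\Pi_X[x-\beta F(x)]$. For $x\in X$ and $0<\beta\le1$,

$$\beta\|E(x,1)\|\le\|E(x,\beta)\|\le\beta\|F(x)\|;\tag{6}$$

see Ref. 17 for the first inequality.

We recall the PC step of Ref. 1. Fix $\eta,\alpha\in(0,1)$ and $\gamma\in(0,2)$. For $x\in X\setminus X^*$, let

$$t(x)=[F(x)-F(x-E(x,1))]^TE(x,1).$$

Let $s(x)=1$ if $t(x)\le(1-\eta)\|E(x,1)\|^2$, and let $s(x)=(1-\eta)\|E(x,1)\|^2/t(x)$ otherwise. Take the first $\beta$ among $s(x),\alpha s(x),\alpha^2s(x),\dots$ for which $E=E(x,\beta)$ and $y=x-E$ satisfy

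$$[F(x)-F(y)]^TE\le(1-\eta)\|E\|^2/\beta.\tag{7}$$

Fix either of the two search directions

$$g=F(y)\qquad\text{or}\qquad g=F(y)-F(x)+E/\beta,\tag{8}$$

and set

$$T(x)=\Pi_X\Big[x-\gamma\frac{E^Tg}{\|g\|^2}\,g\Big],\qquad \varphi(x)=\gamma(2-\gamma)\frac{(E^Tg)^2}{\|g\|^2}.\tag{9}$$

For $x\in X^*$, set $T(x)=x$ and $\varphi(x)=0$. A PC step is one evaluation of $T$.

**Lemma 2.1.** See Ref. 1. The PC step is well defined, and:

(i) $\varphi$ is bounded away from zero on each compact subset of $X\setminus X^*$;

(ii) $\|T(x)-x\|^2\le\gamma\varphi(x)/(2-\gamma)$ for $x\in X$;

(iii) if (3) holds, then $\|T(x)-p\|^2\le\|x-p\|^2-\varphi(x)$ for $x\in X$ and $p\in X^*$.

**Proof.** Let $D\subset X\setminus X^*$ be compact. On $D$, we have $\|E(x,1)\|\ge\delta$ for some $\delta>0$, and $s(x)$ is bounded away from zero. By (6) and uniform continuity on compact sets, $\|F(x)-F(y)\|\le(1-\eta)\delta$ for all $x\in D$ once $\beta$ is small enough. By (6) again, this implies (7). Thus the search terminates, and the accepted $\beta$ is at least some $b>0$ on $D$.

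By (5),

$$[E/\beta-F(x)]^T(y-p)\ge0,\qquad p\in X.\tag{10}$$

Taking $p=x$ gives $F(x)^TE\ge\|E\|^2/\beta$. With (7), this yields $E^Tg\ge\eta\|E\|^2/\beta\ge\eta b\delta^2$ for both directions. In particular, $g\ne0$. Since $g$ is bounded on $D$ by (6), we obtain (i). Part (ii) follows from nonexpansiveness.

For $p\in X^*$, (3) and (10) give $g^T(y-p)\ge0$, that is, $g^T(x-p)\ge g^TE$. Using nonexpansiveness in (9) and expanding the square gives (iii). □

A *box* is a product of $n$ nonempty compact intervals, called its sides. A side may be a single point. A sequence of boxes converges if the endpoints of their sides converge. For a box $Q$ and $u\in X$, define

$$\Phi_Q(u)=\varphi(u)+\operatorname{dist}(T(u),Q)^2.$$

With $\kappa=1+\sqrt{\gamma/(2-\gamma)}$, Lemma 2.1(ii) gives

$$\|\Pi_Q(T(u))-u\|\le\kappa\sqrt{\Phi_Q(u)}.\tag{11}$$

**Lemma 2.2.** Suppose that boxes $Q^k$ converge to $Q$, that $u^k\in X$, and that $\Phi_{Q^k}(u^k)\to0$. Then every cluster point of $\{u^k\}$ lies in $X^*\cap Q$.

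**Proof.** Such a point lies in $X^*$ by Lemma 2.1(i), and in $Q$ by (11). □

The next two lemmas use standard rules for relative interiors (Ref. 18, Section 6).

**Lemma 2.3.** Let $K$ be compact and convex, and let the coordinate $x_j$ range over $[a,b]$ on $K$, with $a<b$. The *middle slice*

$$K'=\{x\in K\mid x_j=(a+b)/2\}$$

satisfies $\dim K'=\dim K-1$ and $\operatorname{ri}K'\subset\operatorname{ri}K$. For each $z\in K$, there is $z'\in K'$ such that $\zeta(z')\ge\zeta(z)/2$ for every concave $\zeta:K\to[0,\infty)$.

**Proof.** The coordinate $x_j$ maps $\operatorname{ri}K$ onto $(a,b)$. Hence the slicing hyperplane meets $\operatorname{ri}K$ without containing $K$, which gives the first two assertions.

By symmetry, assume that $z_j\le(a+b)/2$. Choose $w\in K$ with $w_j=b$, and put $\lambda=(b-a)/[2(b-z_j)]\in[1/2,1]$. Then $z'=\lambda z+(1-\lambda)w$ lies in $K'$, and $\zeta(z')\ge\lambda\zeta(z)$. □

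**Lemma 2.4.** Let $K$ be compact and convex, let $J\subset\{1,\dots,n\}$, and let $S=\{x\in K\mid x_J=\tau\}$. Suppose that $S$ meets $\operatorname{ri}K$ and that $\dim S=\dim K-|J|$. If $\tau^k\to\tau$, then each $p\in S$ is the limit of points $p^k\in K$ with $p^k_J=\tau^k$ for all large $k$.

**Proof.** Since $S$ meets $\operatorname{ri}K$, its affine hull is $\{x\in\operatorname{aff}K\mid x_J=\tau\}$. By the assumption on dimensions, $x\mapsto x_J$ maps $\operatorname{aff}K$ onto $R^J$. The image of $K$ therefore contains a closed ball about $\tau$ of some radius $r>0$.

Put $\epsilon_k=\|\tau^k-\tau\|/r$. If $\epsilon_k=0$, take $p^k=p$. If $0<\epsilon_k\le1$, choose $w^k\in K$ with $w^k_J=\tau+(\tau^k-\tau)/\epsilon_k$, and take $p^k=(1-\epsilon_k)p+\epsilon_kw^k$. □

## 3. Algorithm and Convergence

Fix $x^0\in X$. Given a box $Q$, a unit vector $e$, and an integer $k\ge1$, put $h=2^{-k}$ and compute

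$$u^0=x^0,\qquad v^l=\Pi_Q(T(u^l)),\qquad u^{l+1}=\Pi_X(v^l+he),\qquad 0\le l<4^k.\tag{12}$$

Let $U(Q,e,k)\in X$ be the average of the points $u^l$, $0\le l<4^k$. It serves as an approximate maximizer of $e^Tx$ over $X^*\cap Q$.

The method uses (12) to take successive middle slices of the solution set. A slice in a direction of zero width is unstable under perturbation, and such directions are not known in advance. Step 2 below eventually excludes them as long as the current slice is not a single point. We write $e_1,\dots,e_n$ for the coordinate vectors.

**Centered Projection and Contraction Method.** Let cubes $B_1,B_2,\dots$ be given, and initialize $\pi_i=i$ for $i=1,\dots,n$. For $k=1,2,\dots$, let $\nu\in\{1,\dots,n\}$ be congruent to $k$ modulo $n$, and set $Q_0^k=B_k$. For $i=1,\dots,n$, perform Steps 1–3.

*Step 1.* For $j\in\{\pi_i,\nu\}$, compute

$$u_j^\pm=U(Q_{i-1}^k,\pm e_j,k),\qquad w_j=|e_j^T(u_j^+-u_j^-)|.$$

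*Step 2.* If $w_\nu>2w_{\pi_i}$, replace $\pi_i$ by $\nu$.

*Step 3.* With $j=\pi_i$, set

$$z_i^k=(u_j^++u_j^-)/2,\qquad \tau_i^k=e_j^Tz_i^k,\qquad\omega_i^k=w_j.$$

Obtain $Q_i^k$ from $Q_{i-1}^k$ by replacing its $j$th side with $\{\tau_i^k\}$.

The $k$th outer iterate is $x^k=z_n^k$. The indices $\pi_i$ are carried over to the next outer iteration.

**Remark 3.1.** Iteration $k$ uses at most $4n\cdot4^k$ PC steps. Apart from evaluating $F$, the method only projects onto $X$ and onto boxes. Since boxes and running averages can be overwritten, it stores $O(n)$ numbers.

We first derive an estimate for (12), assuming (3). Let $p\in X^*$ and $d=\operatorname{dist}(p,Q)$. By (5),

$$[T(u^l)-v^l]^T(p-v^l)\le[T(u^l)-v^l]^T[p-\Pi_Q(p)]\le d\sqrt{\Phi_Q(u^l)}.$$

Combining this with Lemma 2.1(iii) and the identity

$$\|v^l-p\|^2=\|T(u^l)-p\|^2-\|T(u^l)-v^l\|^2+2[T(u^l)-v^l]^T(p-v^l),$$

we obtain

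$$\|u^{l+1}-p\|^2\le\|u^l-p\|^2-\Phi_Q(u^l)+2d\sqrt{\Phi_Q(u^l)}+2he^T(v^l-p)+h^2.\tag{13}$$

Let $\bar u$, $\bar v$, and $\mu^2$ be the averages of $u^l$, $v^l$, and $\Phi_Q(u^l)$, with $\mu\ge0$. There are $h^{-2}$ terms. Averaging (13) and (11) and using the Cauchy–Schwarz inequality gives

$$\mu^2+2he^T(p-\bar v)\le h^2(1+\|x^0-p\|^2)+2d\mu,\qquad\|\bar v-\bar u\|\le\kappa\mu.\tag{14}$$

**Lemma 3.1.** Suppose that (3) holds, that boxes $Q^k$ converge to $Q$, and that $S=X^*\cap Q\ne\emptyset$. Let $e$ be a unit vector. Then:

(i) $\operatorname{dist}(U(Q^k,e,k),S)\to0$;

(ii) if each $p\in S$ is the limit of points $p^k\in X^*\cap Q^k$, defined for large $k$, then $e^TU(Q^k,e,k)\to\max_{x\in S}e^Tx$.

**Proof.** The boxes are uniformly bounded. Hence all the points $v^l$, for all $k$, are bounded, and all the points $u^l$ lie in one compact set $D\subset X$. Apply (14) with a fixed $p\in S$. Since $h\to0$ and $d\to0$, we get $\mu\to0$ and $\bar v-\bar u\to0$.

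Let $\epsilon>0$. By Lemma 2.2, there is $c>0$ such that, for all large $k$,

$$\Phi_{Q^k}(u)\ge c\qquad\text{whenever }u\in D\text{ and }\operatorname{dist}(u,S)\ge\epsilon.$$

The fraction of indices $l$ with $\operatorname{dist}(u^l,S)\ge\epsilon$ is thus at most $\mu^2/c$, which tends to zero. Since $\operatorname{dist}(\cdot,S)$ is convex and bounded on $D$, we obtain $\limsup\operatorname{dist}(\bar u,S)\le\epsilon$. This proves (i).

For (ii), let $p$ maximize $e^Tx$ on $S$, and apply (14) with $p^k$ in place of $p$. Now $d=0$, so $e^T(p^k-\bar v)\le O(h)$. Hence $\liminf e^T\bar u\ge e^Tp$. Part (i) gives $\limsup e^T\bar u\le e^Tp$. □

**Theorem 3.1.** Suppose that (3) holds, that $B_k=B$ for all large $k$, and that $K=X^*\cap B$ is nonempty. Let $m=\dim K$. Then $x^k\to\bar x\in\operatorname{ri}K$, and

$$\zeta(\bar x)\ge2^{-m}\zeta(z)\qquad\text{for all }z\in K\text{ and all concave }\zeta:K\to[0,\infty).\tag{15}$$

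Moreover, $\omega_i^k$ has a positive limit for $i\le m$ and tends to zero for $i>m$.

**Proof.** Put $Q_0=B$ and $S_0=K$. We prove by induction that, for $1\le i\le m$:

- $\pi_i$ is eventually constant and differs from $\pi_1,\dots,\pi_{i-1}$;
- $\tau_i^k$ has a limit $\tau_i$, and $Q_i^k$ has a limit $Q_i$;
- $S_i=X^*\cap Q_i$ is the middle slice of $S_{i-1}$ in the coordinate $\pi_i$, which is nonconstant on $S_{i-1}$.

Assume this for all levels below $i$, where $i\le m$. By Lemma 2.3,

$$\dim S_{i-1}=m-i+1\ge1,\qquad\operatorname{ri}S_{i-1}\subset\operatorname{ri}K.$$

For large $k$, the box $Q_{i-1}^k$ is $B$ with the coordinates $\pi_1,\dots,\pi_{i-1}$ fixed at $\tau_1^k,\dots,\tau_{i-1}^k$. Lemma 2.4 therefore verifies the hypothesis of Lemma 3.1(ii); for $i=1$, that hypothesis is trivial.

Let $[a_j,b_j]$ be the range of $x_j$ on $S_{i-1}$, and put $W_j=b_j-a_j$. Consider the quantities of Step 1 for every $j$, whether or not they are computed. Lemma 3.1 gives

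$$e_j^Tu_j^+\to b_j,\qquad e_j^Tu_j^-\to a_j,\qquad w_j\to W_j.$$

At least one $W_j$ is positive. For all large $k$, Step 2 consequently behaves as follows. If $W_{\pi_i}=0<W_\nu$, it replaces $\pi_i$. If $W_{\pi_i}>0$, it can replace $\pi_i$ only when $W_\nu>W_{\pi_i}$.

Every index occurs as $\nu$ infinitely often. So $W_{\pi_i}$ becomes positive, and afterwards $\pi_i$ changes only finitely many times. Its final value $j$ differs from $\pi_1,\dots,\pi_{i-1}$, because those coordinates are constant on $S_{i-1}$. Also $\tau_i^k\to(a_j+b_j)/2$ and $\omega_i^k\to W_j>0$. This completes the induction.

The set $S_m$ is a single point $\bar x$. Applying Lemma 2.3 $m$ times gives $\bar x\in\operatorname{ri}K$ and (15).

It remains to prove convergence. If $m=n$, then by Lemma 3.1(i) every cluster point of the bounded sequence $\{z_n^k\}$ lies in $S_{n-1}$. Its coordinate $\pi_n$ equals $\tau_n$, so it is $\bar x$.

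If $m<n$, split the iterations into finitely many classes according to the values of $\pi_{m+1},\dots,\pi_n$ used in Step 3, and consider an infinite class. Suppose that, along this class, $Q_{i-1}^k\to Q_{i-1}$ with $X^*\cap Q_{i-1}=\{\bar x\}$. This holds for $i=m+1$. Lemma 3.1(i), whose proof applies equally to subsequences, gives $z_i^k\to\bar x$ and $\omega_i^k\to0$. Hence $Q_i^k$ converges to a box $Q_i$ with $\bar x\in Q_i\subset Q_{i-1}$, and the argument can be repeated up to $i=n$. The limits of $z_i^k$ and $\omega_i^k$ do not depend on the class, so the whole sequences converge. □

## 4. Existence of Solutions and the Main Theorem

If $X$ is bounded, we may take every $B_k$ equal to one cube containing $X$. In general, the cubes can be chosen by the following test.

For a box $Q$, run the recursion (12) with $h=0$ for $k$ steps. We say that $Q$ is *rejected at time $k$* if

$$\sum_{l=0}^{k-1}\Phi_Q(u^l)>\max_{q\in Q}\|x^0-q\|^2.\tag{16}$$

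**Lemma 4.1.** Suppose that (3) holds. A box that meets $X^*$ is never rejected. A box that misses $X^*$ is rejected at all sufficiently large times.

**Proof.** For the first assertion, sum (13) with $p\in X^*\cap Q$ and $h=d=0$. For the second, the sequence $\{u^l\}$ is bounded and does not depend on $k$. By Lemma 2.2, $\Phi_Q(u^l)$ does not tend to zero, so the sum in (16) diverges. □

Write $B(r)=[-r,r]^n$; its $2n$ facets are boxes. Let $r_k$ be the least $r\in\{1,\dots,k\}$ for which $B(r)$ is not rejected at time $k$, with $r_k=k$ if there is none. Let $\rho_k$ be the least integer $\rho$ with $r_k<\rho\le k$ for which all facets of $B(\rho)$ are rejected at time $k$, with $\rho_k=r_k+1$ if there is none. These tests use $O(nk^2)$ PC steps and $O(n)$ storage.

**Theorem 4.1.** Suppose that $F$ is continuous and satisfies (3). Apply the centered PC method with $B_k=B(\rho_k)$.

(i) $X^*=\emptyset$ if and only if $\rho_k\to\infty$.

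(ii) If $X^*\ne\emptyset$ and $m=\dim X^*$, then $x^k$ converges to a point $\bar x\in\operatorname{ri}X^*$. The numbers $\omega_i^k$ have a positive limit for $i\le m$ and tend to zero for $i>m$. In particular, the solution is unique if and only if $\omega_1^k\to0$.

(iii) If $X^*$ is nonempty and bounded, then (15) holds with $K=X^*$. In particular,

$$\operatorname{dep}(\bar x,X^*)\ge2^{-m}.$$

**Proof.** If $X^*=\emptyset$, every fixed cube is eventually rejected. Thus $r_k\to\infty$ and $\rho_k\to\infty$.

Otherwise, let $r$ be the least positive integer such that $B(r)$ meets $X^*$. By Lemma 4.1, $r_k=r$ for large $k$. For $\rho>r$, the convex set $X^*$ misses all facets of $B(\rho)$ exactly when $X^*\subset\operatorname{int}B(\rho)$. If $X^*$ is unbounded, it follows that $\rho_k=r+1$ eventually. If $X^*$ is bounded, then $\rho_k$ is eventually the least integer $\rho>r$ with $X^*\subset\operatorname{int}B(\rho)$.

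In both cases, $B_k$ is eventually a fixed cube $B$ whose interior meets $X^*$. Hence $K=X^*\cap B$ satisfies $\dim K=\dim X^*$ and $\operatorname{ri}K\subset\operatorname{ri}X^*$. In the bounded case, $K=X^*$. The remaining assertions follow from Theorem 3.1. □

**Corollary 4.1.** Let $X=R^n_+$, let $F$ be continuous and monotone, and let $X^*\ne\emptyset$. Then $\bar x$ is maximally complementary: for every $z\in X^*$ and every $j$, $z_j>0$ implies $\bar x_j>0$, and $F_j(z)>0$ implies $F_j(\bar x)>0$. If $X^*$ is bounded, then

$$\bar x_j\ge2^{-m}z_j,\qquad F_j(\bar x)\ge2^{-m}F_j(z).$$

**Proof.** Both $x_j$ and $F_j$ are nonnegative on $X^*$. We check that $F_j$ is concave there. Let $p,q\in X^*$, $\lambda\in[0,1]$, and $x=\lambda p+(1-\lambda)q$. For $t>0$, monotonicity and (2) give

$$F(x+te_j)^T(x+te_j-p)\ge F(p)^T(x+te_j-p)\ge tF_j(p).$$

The same holds for $q$. Combining the two inequalities with weights $\lambda$ and $1-\lambda$ gives

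$$F_j(x+te_j)\ge\lambda F_j(p)+(1-\lambda)F_j(q),$$

and we let $t\downarrow0$.

A nonnegative concave function that vanishes at a relative interior point vanishes identically. The assertions now follow from Theorem 4.1. □

An error bound gives a rate of convergence to $\bar x$.

**Theorem 4.2.** In the setting of Theorem 4.1(ii), suppose that for each bounded $D\subset X$ there is $c>0$ with

$$\varphi(u)\ge c\operatorname{dist}(u,X^*)^2,\qquad u\in D.\tag{17}$$

Then $\|x^k-\bar x\|=O(2^{-k})$, with a constant depending on the problem and the parameters.

**Proof.** Restrict attention to an infinite class of iterations in which Step 3 uses the same indices $\pi_1,\dots,\pi_n$. The proof of Theorem 3.1 gives limit boxes $Q_0\supset\dots\supset Q_n$, all containing $\bar x$. Put $S_i=X^*\cap Q_i$; then $S_n=\{\bar x\}$. At every level, the limit of $\tau_i^k$ is the midpoint of the range of the coordinate $\pi_i$ on $S_{i-1}$.

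A polyhedron and a closed convex set whose relative interior it meets are boundedly linearly regular (Ref. 19). Since $\bar x\in Q_i\cap\operatorname{ri}X^*$, this means that, on each bounded set and for some $C$,

$$\operatorname{dist}(u,S_i)\le C[\operatorname{dist}(u,X^*)+\operatorname{dist}(u,Q_i)].\tag{18}$$

Put $h=2^{-k}$. Suppose that the endpoints of $Q_{i-1}^k$ are within $O(h)$ of their limits, as is true for $i=1$. For a run of (12) on this box, (11), (17), and (18) show that $\bar u$ and $\bar v$ are within $O(\mu+h)$ of $S_{i-1}$. Let $p$ maximize $e^Tx$ on $S_{i-1}$. Then $e^T(\bar v-p)\le O(\mu+h)$, and $d=O(h)$ in (14). Hence $\mu^2\le O(h\mu+h^2)$, so $\mu=O(h)$. Using (14) once more gives $e^T(p-\bar v)\le O(h)$. Therefore

$$\operatorname{dist}(\bar u,S_{i-1})=O(h),\qquad|e^T(\bar u-p)|=O(h).$$

It follows that $\tau_i^k$ is within $O(h)$ of its limit, and the induction continues. At the last level, $x^k$ is within $O(h)$ of both $X^*$ and $Q_n$. Now apply (18) with $i=n$. □

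**Remark 4.1.** Suppose that $F$ is $L$-Lipschitz, $L>0$, and use the second direction in (8). Then $\beta\ge b=\min\{1,\alpha(1-\eta)/L\}$ and $\|g\|\le(L+1/\beta)\|E\|$. Hence

$$E^Tg/\|g\|\ge\eta b\|E(x,1)\|/(1+L).$$

Thus (17) follows from the usual error bound $\operatorname{dist}(x,X^*)\le C\|E(x,1)\|$ for small residuals. That bound holds when $F$ is affine and $X$ is polyhedral (Ref. 20).

**Remark 4.2.** One may apply $n4^k$ further plain PC steps to $x^k$. By Lemma 2.1(iii), they do not increase the distance to $\bar x$, so the resulting points have the same limit. These steps make up at least a fixed fraction of all PC steps taken so far. Under (17), the distance of the resulting points to $X^*$ therefore decreases geometrically in the total number of PC steps, as it does for the original method.

## 5. Optimality of the Constant

Let $X=[0,1]^n$ and $F=\nabla f$, where $f:R^n\to R$ is convex and of class $C^\infty$. Then $F$ is monotone and Lipschitz continuous on $X$.

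A *pointwise method* works in rounds $k=1,2,\dots$. In round $k$, it chooses an iterate $x^k\in X$ and a query point $q^k\in R^n$ as measurable functions of a random seed and the earlier answers. It then receives the values of $f$ and all its derivatives at $q^k$. Storage and computation are unrestricted. A method with inner iterations, such as ours, fits this description by repeating its current iterate.

**Theorem 5.1.** Let $1\le m<n$ and $\epsilon>0$. Suppose that, for every $f$ as above, the iterates of a pointwise method converge almost surely to a point $\bar x\in X^*$. Then there is such an $f$ for which $\dim X^*\le m$ and

$$\mathbb E[\operatorname{dep}(\bar x,X^*)]\le2^{-m}+\epsilon.$$

We first construct shrinking polytopes in response to the iterates. We then realize their intersection as a solution set.

**Lemma 5.1.** Let $\theta\in(1/2,1)$ and $m\ge0$. There is a rule that receives points $a^1,a^2,\dots\in R^m$ and returns a polytope $K_k$ after receiving $a^k$, with the following properties:

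(i) $[0,1]^m=K_0\supset K_1\supset\cdots$, and each $K_k$ contains $[0,\delta]^m$ for some $\delta>0$ depending on $k$;

(ii) if $a^k\to\bar a$, there is an affine function $\ell$ that is nonnegative on $K_\infty=\bigcap_kK_k$, has maximum $1$ there, and satisfies $\ell(\bar a)\le\theta^m$.

**Proof.** For $m=0$, take $\ell\equiv1$. Let $m\ge1$, and suppose that a rule exists in dimension $m-1$. Write points as $(s,y)\in R\times R^{m-1}$, and put $\lambda_0(s)=1-s$ and $\lambda_1(s)=s$.

We maintain two polytopes $A^0,A^1\subset R^{m-1}$ and return the convex hull of $\{0\}\times A^0$ and $\{1\}\times A^1$, namely

$$\{(s,y)\mid 0\le s\le1,\ y\in\lambda_0(s)A^0+\lambda_1(s)A^1\}.$$

We also maintain an active index $\sigma\in\{0,1\}$, a scale $\delta>0$, and a running copy of the rule in dimension $m-1$. Initially, $A^0=A^1=[0,1]^{m-1}$, $\sigma=0$, and $\delta=1$. On receiving $(s,y)$, we act as follows.

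- If $\lambda_\sigma(s)\le\theta$, pass the point $y/[\delta\lambda_\sigma(s)]$ to the running copy, or pass $0$ if $\lambda_\sigma(s)\le0$. Set $A^\sigma$ equal to $\delta$ times its reply, and replace $A^{1-\sigma}$ by $\frac12A^{1-\sigma}$.
- If $\lambda_\sigma(s)>\theta$, switch $\sigma$ to $1-\sigma$. For the new $\sigma$, choose $\delta>0$ with $[0,\delta]^{m-1}\subset A^\sigma$, replace $A^\sigma$ by this cube, and start a fresh copy of the rule.

Both polytopes decrease, and each always contains a cube with a vertex at the origin of the form required. This gives (i).

Switches occur alternately at points with $s<1-\theta$ and $s>\theta$. If $a^k\to(\bar s,\bar y)$, there are therefore only finitely many switches. For the final $\sigma$ and $\delta$, we have $\lambda_\sigma(\bar s)\le\theta$. The inactive polytope shrinks to $\{0\}$. The active one shrinks to $\delta A$, where $A$ is the intersection of the replies of the last copy. By compactness,

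$$K_\infty=\{(s,\delta\lambda_\sigma(s)a)\mid 0\le s\le1,\ a\in A\}.$$

If $\lambda_\sigma(\bar s)\le0$, take $\ell(s,y)=\lambda_\sigma(s)$. Otherwise, the points passed to the last copy converge to $a'=\bar y/[\delta\lambda_\sigma(\bar s)]$. Let $\ell'(a)=c_0+c^Ta$ be the function supplied by the induction hypothesis, and define

$$\ell(s,y)=c_0\lambda_\sigma(s)+c^Ty/\delta.$$

At a point $(s,\delta\lambda_\sigma(s)a)$, this function equals $\lambda_\sigma(s)\ell'(a)$. So it is nonnegative on $K_\infty$ with maximum $1$, and $\ell(\bar s,\bar y)=\lambda_\sigma(\bar s)\ell'(a')\le\theta^m$. □

Let $\psi(t)=0$ for $t\le0$ and $\psi(t)=\int_0^t\exp(-1/r)\,dr$ for $t>0$. This function is convex and $C^\infty$, and $0<\psi'<1$ on $(0,\infty)$. For a nonempty polytope $P$ defined by finitely many affine inequalities $\ell_i\le0$, put $b_P=\sum_i\psi\circ\ell_i$. Then $b_P$ is nonnegative, convex, Lipschitz continuous, and $C^\infty$, and its zero set is $P$.

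**Lemma 5.2.** Let $f:R^n\to R$ be convex and $C^\infty$, with a nonempty polytope $P$ as its set of minimizers. Let $P'\subset P$ be a nonempty polytope, let $V\supset P$ be bounded and open, and let $k\ge1$. There is a convex $C^\infty$ function $\tilde f$ such that:

(i) its set of minimizers is $P'$;

(ii) $\tilde f-f$ has compact support in $V$;

(iii) all partial derivatives of $\tilde f-f$ of orders $0,\dots,k$ are bounded in absolute value by $2^{-k}$.

**Proof.** We may assume that $\min f=0$. Since $f$ is convex and $P$ is compact, $f(x)\ge c(1+\|x\|)$ outside $V$ for some $c>0$. Since $b_{P'}$ grows at most linearly, the closed set $\{f\le\delta(1+b_{P'})\}$ lies in $V$ for small $\delta>0$. For $\xi\in(0,1)$, define

$$M(a,b)=a+\xi\psi(\delta+\delta b-a),\qquad\tilde f=M(f,b_{P'}).$$

The function $M$ is convex, strictly increasing in $a$, and nondecreasing in $b$. Hence $\tilde f$ is convex. Also, $M(0,b)$ is strictly increasing for $b\ge0$. Thus $\tilde f\ge M(0,0)$, with equality exactly where $f=b_{P'}=0$. This proves (i). The choice of $\delta$ gives (ii), and (iii) holds for small $\xi$. □

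**Proof of Theorem 5.1.** Choose $\theta\in(1/2,1)$ and $\epsilon'\in(0,1)$ with $\theta^m+\epsilon'\le2^{-m}+\epsilon$. We construct smooth convex functions $f_k$ whose sets of minimizers are

$$P_k=K_k\times\{0\}^{n-m-1}\times I_k,$$

where $K_k$ comes from Lemma 5.1 and $I_k$ is a compact interval of positive length. We also construct open intervals $J_k\supset I_k$ and decreasing events $G_k$. Start with $I_0=[0,1]$, $J_0=R$, $f_0=b_{P_0}$, and the sure event $G_0$.

At stage $k$, let $q^k$ and $x^k$ be the query and the iterate in round $k$ of the method applied to $f_{k-1}$. Among sufficiently many disjoint nonempty open subintervals of $I_{k-1}$, there is one, $J_k$, with

$$\Pr(q_n^k\in J_k)\le\epsilon'2^{-k}.$$

Choose $I_k\subset J_k$ of length at most $1/k$, and put

$$G_k=G_{k-1}\cap\{q_n^k\notin J_k\}.$$

Then $\Pr(G_k)\ge1-\epsilon'$. Let $a^k$ consist of the first $m$ coordinates of $\mathbb E[x^k\mid G_k]$, and let $K_k$ be the reply of Lemma 5.1. Obtain $f_k$ from $f_{k-1}$ by Lemma 5.2, with $P'=P_k$ and

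$$V=\{x\mid\operatorname{dist}(x,P_{k-1})<1/k,\ x_n\in J_{k-1}\}.$$

By Lemma 5.2(iii), the functions $f_k$ converge, with all their derivatives, to a convex $C^\infty$ function $f$. On $P_\infty=\bigcap_kP_k$, every $\nabla f_k$ vanishes, and so does $\nabla f$. If $x\notin P_\infty$, then for large $k$ we have $x\notin P_k$, and all later modifications vanish on a fixed neighborhood of $x$. Hence $\nabla f(x)=\nabla f_k(x)\ne0$. Since $P_\infty\subset X$, the solution set for $f$ is

$$X^*=P_\infty=K_\infty\times\{0\}^{n-m-1}\times\{t^*\},$$

where $\{t^*\}=\bigcap_kI_k$. Its dimension is at most $m$.

We claim that, on $G_k$, the runs of the method on $f$ and on all $f_l$ with $l\ge k$ have the same first $k$ answers. This is trivial for $k=0$. Suppose that it holds for $k-1$. On $G_{k-1}$, the runs on $f$ and on all $f_l$ with $l\ge k-1$ then choose the same $q^k$ and $x^k$. Every modification made after $f_k$ is supported in $\{x\mid x_n\in J_k\}$, and on $G_k$ the point $q^k$ lies outside this set. Hence the $k$th answers also agree, which proves the claim.

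In particular, on $G_k$ the point $x^k$ used in the construction is the $k$th iterate of the run on $f$. Let $G=\bigcap_kG_k$, so that $\Pr(G)\ge1-\epsilon'$. The iterates for $f$ are bounded and converge almost surely to $\bar x$. By dominated convergence,

$$\mathbb E[x^k\mid G_k]\to\mathbb E[\bar x\mid G].$$

Thus $\{a^k\}$ converges. Regard the function $\ell$ of Lemma 5.1(ii) as a function of the first $m$ coordinates in $R^n$. It is nonnegative on $X^*$, has maximum $1$ there, and satisfies $\mathbb E[\ell(\bar x)\mid G]\le\theta^m$. By (4),

$$\mathbb E[\operatorname{dep}(\bar x,X^*)]\le\mathbb E[\ell(\bar x)]\le\theta^m+\epsilon'\le2^{-m}+\epsilon.\qquad\square$$

## 6. Examples

The following examples are worked out exactly; we report no numerical experiments.

**Example 6.1.** Let $X=R^n$, let $K=\{x\ge0\mid\sum_jx_j\le1\}$, and let $F(x)=x-\Pi_K(x)$. Then $F$ is monotone and $X^*=K$. Take $\eta=1/2$, as in the experiments of Ref. 1.

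For $x\notin K$, the search accepts $\beta=1/2$, and both directions in (8) give $T(x)=x-(\gamma/2)F(x)$. Started outside $K$, the original PC method therefore converges to $\Pi_K(x^0)$, which has depth zero.

The centered method converges to a point obtained by $n$ successive middle slices of $K$. Its coordinates are $1/2,1/4,\dots,2^{-n}$ in some order, and its depth is exactly $2^{-n}$.

**Example 6.2.** Let $X$ be bounded and let (3) hold. Choose a dense sequence $\{y^i\}$ in $X$, and let $c^k$ be the centroid, taken in the affine hull, of

$$C_k=\{p\in X\mid F(y^i)^T(y^i-p)\ge0,\ i=1,\dots,k\}.$$

These sets decrease to $X^*$. Put $\lambda=1/(n+1)$. By the Minkowski–Radon theorem (see Ref. 2), $(c^k-\lambda z)/(1-\lambda)\in C_k$ for all $z\in C_k$. Hence every cluster point $c$ of $\{c^k\}$ lies in $X^*$ and satisfies $(c-\lambda z)/(1-\lambda)\in X^*$ for all $z\in X^*$. It follows that

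$$\operatorname{dep}(c,X^*)\ge1/(n+1).$$

For $n\ge4$, this exceeds $2^{-(n-1)}$. By Theorem 5.1, the centroids must therefore fail to converge for some smooth convex problem.

## 7. Discussion

Under Sun's assumptions, PC steps suffice to reach a relative interior solution and to reveal, in the limit, the dimension of the solution set. For bounded solution sets of dimension at most $m<n$, Theorems 4.1 and 5.1 determine the best depth that a convergent pointwise method can guarantee: it is $2^{-m}$.

The results have three limitations. First, the lower bound uses one coordinate to keep the solutions away from the queries, so we do not claim optimality for $m=n$. Taking $m=n-1$ shows only that the uniform guarantee $2^{-n}$ in $R^n$ is within a factor of two of the best possible. Second, we use (3) for every solution. The setting of Refs. 8 and 9, where $X^*$ may be nonconvex, is not covered. Third, Theorem 4.2 gives $\|x^k-\bar x\|=O(N^{-1/2})$ after $N$ PC steps, although the distance to $X^*$ can be made to decrease geometrically. We do not know whether a method with the guarantees of Theorem 4.1 and $O(n)$ storage can approach its limit geometrically under (17).

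## References

1. SUN, D., *A Class of Iterative Methods for Solving Nonlinear Projection Equations*, Journal of Optimization Theory and Applications, Vol. 91, pp. 123–140, 1996.
2. GRÜNBAUM, B., *Measures of Symmetry for Convex Sets*, Proceedings of Symposia in Pure Mathematics, Vol. 7, pp. 233–270, 1963.
3. KORPELEVICH, G. M., *The Extragradient Method for Finding Saddle Points and Other Problems*, Ekonomika i Matematicheskie Metody, Vol. 12, pp. 747–756, 1976.
4. HE, B., *A Class of Projection and Contraction Methods for Monotone Variational Inequalities*, Applied Mathematics and Optimization, Vol. 35, pp. 69–76, 1997.
5. SOLODOV, M. V., and TSENG, P., *Modified Projection-Type Methods for Monotone Variational Inequalities*, SIAM Journal on Control and Optimization, Vol. 34, pp. 1814–1830, 1996.
6. SOLODOV, M. V., and SVAITER, B. F., *A New Projection Method for Variational Inequality Problems*, SIAM Journal on Control and Optimization, Vol. 37, pp. 765–776, 1999.
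7. WANG, Y. J., XIU, N. H., and ZHANG, J. Z., *Modified Extragradient Method for Variational Inequalities and Verification of Solution Existence*, Journal of Optimization Theory and Applications, Vol. 119, pp. 167–183, 2003.
8. YE, M., and HE, Y., *A Double Projection Method for Solving Variational Inequalities without Monotonicity*, Computational Optimization and Applications, Vol. 60, pp. 141–150, 2015.
9. BURACHIK, R. S., and DÍAZ MILLÁN, R., *A Projection Algorithm for Non-Monotone Variational Inequalities*, arXiv:1609.09569, 2016.
10. YAMADA, I., and OGURA, N., *Hybrid Steepest Descent Method for Variational Inequality Problem over the Fixed Point Set of Certain Quasi-Nonexpansive Mappings*, Numerical Functional Analysis and Optimization, Vol. 25, pp. 619–655, 2004.
11. GÜLER, O., and YE, Y., *Convergence Behavior of Interior-Point Algorithms*, Mathematical Programming, Vol. 60, pp. 215–228, 1993.
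12. ANDERSEN, E. D., and YE, Y., *On a Homogeneous Algorithm for the Monotone Complementarity Problem*, Mathematical Programming, Vol. 84, pp. 375–399, 1999.
13. IUSEM, A. N., SVAITER, B. F., and DA CRUZ NETO, J. X., *Central Paths, Generalized Proximal Point Methods, and Cauchy Trajectories in Riemannian Manifolds*, SIAM Journal on Control and Optimization, Vol. 37, pp. 566–588, 1999.
14. GILBERT, J. C., GONZAGA, C. C., and KARAS, E., *Examples of Ill-Behaved Central Paths in Convex Optimization*, Mathematical Programming, Vol. 103, pp. 63–94, 2005.
15. BOLTE, J., and PAUWELS, E., *Curiosities and Counterexamples in Smooth Convex Optimization*, Mathematical Programming, Vol. 195, pp. 553–603, 2022.
16. NEMIROVSKY, A. S., and YUDIN, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
17. GAFNI, E. M., and BERTSEKAS, D. P., *Two-Metric Projection Methods for Constrained Optimization*, SIAM Journal on Control and Optimization, Vol. 22, pp. 936–964, 1984.
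18. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
19. BAUSCHKE, H. H., BORWEIN, J. M., and LI, W., *Strong Conical Hull Intersection Property, Bounded Linear Regularity, Jameson's Property (G), and Error Bounds in Convex Optimization*, Mathematical Programming, Vol. 86, pp. 135–160, 1999.
20. LUO, Z. Q., and TSENG, P., *Error Bound and Convergence Analysis of Matrix Splitting Algorithms for the Affine Variational Inequality Problem*, SIAM Journal on Optimization, Vol. 2, pp. 43–54, 1992.
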